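# Sensitivity analysis in conic optimization: Which optimal value functions arise under simultaneous perturbation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study conic optimization problems in which one parameter vector perturbs both the right-hand side and the objective. Let the parameter range over an open convex set whose closure is second-order cone representable, such as $\mathbb R^k$ or the interior of a polyhedron. It is proven that a real-valued function on this set is the optimal value function of such a problem, over some semialgebraic convex cone, if and only if it is semialgebraic and locally Lipschitz. Second-order cones always suffice. The main step is a decomposition theorem. Every locally Lipschitz semialgebraic function on an open convex set is a difference of two convex semialgebraic functions, and on the sets above both can be chosen second-order cone representable. Thus semidefinite and second-order cone optimization have the same finite optimal value functions on these sets, although they do not when only the right-hand side varies. No bound on the size of the representation is obtained.

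*Key words:* Programming, conic, parametric: simultaneous perturbation. Optimal value function. Difference of convex functions. Semialgebraic functions.

## 1. Introduction

This paper deals with conic optimization problems in which the same parameter vector shifts the right-hand side (RHS) of the constraints and the coefficients of the objective. We ask which functions can occur as the optimal value function.

For Convex Quadratic Optimization the shape of this function is well understood. Markowitz (1956) showed that the efficient frontier is piecewise quadratic. Berkelaar, Roos and Terlaky (1997) analyzed perturbations of the RHS or of the objective, which give a convex or a concave function, respectively. Ghaffari Hadigheh, Romanko and Terlaky (2007) let one parameter act on both vectors. They proved that the function remains continuous and piecewise quadratic, although it may have both convex and concave pieces. They also proposed extending the analysis to Second-Order Cone Optimization (SOCO) and to general conic problems.

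In the conic setting, Yildirim (2004) obtained derivatives and invariancy intervals. Mohammad-Nezhad and Terlaky (2021) and Hauenstein et al. (2022) studied the nonlinearity intervals of SOCO and Semidefinite Optimization (SDO). These results concern a given problem. They leave open which class of functions takes the place of the piecewise quadratics.

When only the RHS varies, this is the representability problem for convex sets. Helton and Nie (2009) conjectured that every convex semialgebraic set has a semidefinite representation, and Scheiderer (2018) disproved the conjecture. Fawzi (2019) showed that the cone of $3\times3$ positive semidefinite matrices has no second-order cone representation. Hence SOCO, SDO and general semialgebraic cones give three different classes of functions.

We prove that these differences disappear under simultaneous perturbation. On an open convex parameter set with second-order cone representable closure, the finite optimal value functions of all three classes are exactly the locally Lipschitz semialgebraic functions (Theorem 2). The reason is that every such function is a difference of two second-order cone representable convex functions (Theorem 3).

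We know of no earlier proof that locally Lipschitz semialgebraic functions are differences of convex (DC) functions, even locally and without any representability requirement. The closest results are the following.

- Compositions and continuous selections of DC functions are DC; see Hartman (1959) and Veselý and Zajíček (1989).
- Nouiehed, Pang and Razaviyayn (2019) proved the DC property for piecewise quadratic functions and for value functions of quadratic programs perturbed in both vectors; see also Cui et al. (2020).
- Ahmadi and Hall (2018) gave representable DC decompositions of polynomials.
- Scheiderer (2021, 2025) proved second-order cone representability for closed convex semialgebraic sets in the plane, and for compact ones with Nash-smooth, positively curved boundary. The one-variable case of Theorem 3 can be deduced from the planar result.

The remaining difficulty is that the second derivatives of a Lipschitz semialgebraic function may blow up, at many different rates, near its singular set.

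Several ingredients of our proof have earlier sources. The monotone composition device is Hartman's. Arguing at one point over an ordered field and then using compactness is the method of the real spectrum, as in Madden (1989). Lemma 9 is a variant of the preparation theorems of Parusiński (1994) and Lion and Rolin (1997). Valued fields were applied to Lipschitz geometry by Halupczok and Yin (2018).

Section 2 collects notation and quoted results. Section 3 states the main theorems and reduces the first to the second. The decomposition is proved in Section 4. Consequences for SDO follow in Section 5, and Section 6 gives an example.

## 2. Preliminaries

For a convex cone $\mathcal K$ and $\lambda\in\mathbb R^k$, the perturbed primal and dual problems are

$$(CP_\lambda)\qquad \min\{(c+\triangle c\,\lambda)^Tx:\ Ax=b+\triangle b\,\lambda,\ x\in\mathcal K\},$$

$$(CD_\lambda)\qquad \max\{(b+\triangle b\,\lambda)^Ty:\ A^Ty+s=c+\triangle c\,\lambda,\ s\in\mathcal K^*\}.$$

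Here $\triangle b$ and $\triangle c$ are matrices with $k$ columns. The *optimal value function* assigns to $\lambda$ the infimum in $(CP_\lambda)$. In SOCO, $\mathcal K$ is a finite product of Lorentz cones $\{(t,z):|z|\le t\}$, half-lines included. We write $|\cdot|$ for the Euclidean norm and $t_+=\max\{t,0\}$.

A set is *second-order cone representable* (socr) if it is a linear image of the intersection of such a product with an affine subspace. A function is socr if its epigraph is. Such functions are convex and semialgebraic.

We use the standard calculus of Ben-Tal and Nemirovski (2001, Lecture 3). Finite intersections, products, affine images and affine preimages of socr sets are socr. Sums and maxima of socr functions are socr, and so is a nondecreasing socr function of socr functions. The following are socr for rational $r$:

- the Euclidean norm, and the set $\{u^2\le vt,\ v\ge0,\ t\ge0\}$;
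- $(t_+)^r$ for $r\ge1$, and $t^r$ on $t>0$ for $r<0$;
- $-s^{1-r}t^r$ on $\mathbb R^2_+$ for $0<r<1$.

For semialgebraic geometry we refer to Bochnak, Coste and Roy (1998). An $L$-Lipschitz semialgebraic function $\theta$ extends to the whole space, with the same two properties, by the formula $\inf_w\{\theta(w)+L|z-w|\}$.

**Lipschitz cells.** A *Lipschitz cell* in $\mathbb R$ is a bounded open interval. In $\mathbb R^n$ it is a set

$$S=\{(z',z_n):\ z'\in S',\ \alpha(z')<z_n<\beta(z')\},$$

where $S'$ is a Lipschitz cell and $\alpha<\beta$ are Lipschitz semialgebraic functions on $S'$. The following result is due to Kurdyka (1992) for orthogonal changes of coordinates, and to Pawłucki (2008) in the form stated.

**(F1)** *Every bounded open semialgebraic set is the union of a nowhere dense set and finitely many sets, each of which is a Lipschitz cell after a permutation of coordinates.*

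A *Lipschitz graph* is a set $\{z:z_i=\theta(z_{-i})\}$. Here $z_{-i}$ omits the $i$-th coordinate, and $\theta:\mathbb R^{n-1}\to\mathbb R$ is Lipschitz and semialgebraic. By induction on $n$, the boundary of a Lipschitz cell lies in finitely many Lipschitz graphs. Applying (F1) to an open cube minus the zero set of a polynomial gives:

**(F1′)** *A bounded subset of the zero set of a nonzero polynomial lies in finitely many Lipschitz graphs.*

**Ordered fields.** Let $K\supseteq\mathbb R$ be a real closed field. Semialgebraic sets and functions extend to $K$, and first-order statements about them remain true.

Write $a\lesssim b$ if $|a|\le N|b|$ for some real $N$. Write $a\approx b$ if $a\lesssim b\lesssim a$, and $a\ll b$ if $b\lesssim a$ fails. An element $a$ is *bounded* if $a\lesssim1$, and *infinitesimal* if $a\ll1$. A bounded element is a real number plus an infinitesimal.

A subfield $E$ *has divisible value group* if for every positive $a\in E$ and every integer $q\ge1$ some $b\in E$ satisfies $b^q\approx a$.

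**(F2)** *Let $\mathbb R\subseteq E\subseteq K$, where $E$ has divisible value group and $K$ is real closed and algebraic over $E$. Then every element of $K$ is $\approx$ to an element of $E$. Every bounded element of $K$ equals $P_1(\eta)/P_2(\eta)$, where $\eta\in K$ is bounded, $P_0(\eta)=0$ and $P_0'(\eta)\approx P_2(\eta)\approx1$, for polynomials $P_0,P_1,P_2$ with bounded coefficients in $E$.*

This is standard valuation theory. The henselization of $E$ has residue field $\mathbb R$ and divisible value group, so it is real closed and equals $K$ (Engler and Prestel 2005, Theorem 4.3.7). Its valuation ring is the henselization of the valuation ring of $E$, which is a union of standard étale local extensions (Raynaud 1970).

## 3. The Optimal Value Function under Simultaneous Perturbation

We begin with a necessary condition, which requires no constraint qualification.

**Lemma 1** *Let $\mathcal K$ be a semialgebraic convex cone. If the optimal value function $\phi$ of $(CP_\lambda)$ is finite on an open convex set $\Lambda$, then it is semialgebraic and locally Lipschitz on $\Lambda$.*

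**Proof:** Quantifier elimination shows that $\phi$ is semialgebraic. Let $\Phi(\lambda_b,\lambda_c)$ be the optimal value with $\lambda_b$ in the RHS and $\lambda_c$ in the objective. It is convex in $\lambda_b$, concave in $\lambda_c$, and less than $+\infty$ on $\Lambda\times\Lambda$.

For $\lambda_c\in\Lambda$, the convex function $\Phi(\cdot,\lambda_c)$ is finite at the interior point $\lambda_c$ of its domain, so it never equals $-\infty$. Hence $\Phi$ is finite on $\Lambda\times\Lambda$, and therefore locally Lipschitz there (Rockafellar 1970, Theorems 7.2 and 35.1). Finally, $\phi(\lambda)=\Phi(\lambda,\lambda)$. ∎

Our main result says that nothing else restricts $\phi$.

**Theorem 2** *Let $\Lambda\subseteq\mathbb R^k$ be a nonempty open convex set with socr closure. For $\phi:\Lambda\to\mathbb R$ the following statements are equivalent:*

*(i) $\phi$ is the optimal value function on $\Lambda$ of $(CP_\lambda)$ for some semialgebraic convex cone and some data;*

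*(ii) $\phi$ is semialgebraic and locally Lipschitz;*

*(iii) $\phi=g-h$ with socr functions $g,h:\Lambda\to\mathbb R$;*

*(iv) $\phi$ is the optimal value function on $\Lambda$ of a SOCO problem $(CP_\lambda)$ such that, for all $\lambda\in\Lambda$, both $(CP_\lambda)$ and $(CD_\lambda)$ have optimal solutions and the duality gap is zero.*

The implication (iv)⇒(i) is trivial, and (i)⇒(ii) is Lemma 1. The implication (ii)⇒(iii) is contained in the next theorem, proved in Section 4.

**Theorem 3** *Let $\Lambda\subseteq\mathbb R^k$ be a nonempty open convex set, and let $\phi:\Lambda\to\mathbb R$ be semialgebraic and locally Lipschitz. Then $\phi=g-h$ with convex semialgebraic functions $g,h:\Lambda\to\mathbb R$. If the closure of $\Lambda$ is socr, then $g$ and $h$ can be chosen socr.*

The remaining implication is conic duality.

**Lemma 4** *In Theorem 2, (iii) implies (iv).*

**Proof:** Write the epigraph of $g$ as the image of $\mathcal F=\{x\in\mathcal K:A_0x=b_0\}$ under $x\mapsto(Mx,c^Tx)$. Then

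$$g(\lambda)=\min\{c^Tx:\ x\in\mathcal F,\ Mx=\lambda\},$$

and the minimum is attained. The parameter occurs only in the RHS.

Replace $\mathcal K$ by its smallest face containing $\mathcal F$. Up to isomorphism this is again a product of Lorentz cones, and now $\operatorname{ri}\mathcal F\subseteq\operatorname{ri}\mathcal K$. The point $(\lambda,g(\lambda)+1)$ is interior to the epigraph, so it is the image of a point of $\operatorname{ri}\mathcal F$. The problem is thus strictly feasible for every $\lambda\in\Lambda$. Hence its dual attains the value $g(\lambda)$.

Do the same for $h$. In the dual problem for $h$, the parameter occurs only in the objective. Changing the sign of that objective gives a minimization problem with value $-h(\lambda)$.

Take the direct sum of this problem and the primal problem for $g$, splitting free variables into nonnegative ones. The result has the form $(CP_\lambda)$. Both it and its dual attain the value $g(\lambda)-h(\lambda)$. ∎

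## 4. Decomposition of Lipschitz Semialgebraic Functions

Let $\mathcal C_n$ be the set of socr functions $\mathbb R^n\to\mathbb R$ that are globally Lipschitz, and let $\mathcal D_n=\mathcal C_n-\mathcal C_n$. This is a vector space containing the affine functions. A function is *of class $\mathcal D$ on $X$* if it agrees on $X$ with a member of $\mathcal D_n$.

The core of the section is Theorem 11: Lipschitz semialgebraic functions are of class $\mathcal D$ on bounded sets.

### 4.1. *Basic Properties*

**Lemma 5** *Let $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and socr. Let $X$ be a nonempty set, at each point of which $g$ has a subgradient of norm less than $L$. Then $g$ agrees on $X$ with an $L$-Lipschitz member of $\mathcal C_n$.*

**Proof:** Put $g_L(z)=\min_w\{g(w)+L|z-w|\}$. The minimum is attained because $g$ lies above an affine function of slope less than $L$. The function $g_L$ is finite and $L$-Lipschitz, and its epigraph is the sum of the epigraphs of $g$ and $L|\cdot|$. The subgradient inequality gives $g_L=g$ on $X$. ∎

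**Lemma 6** *The following statements hold, with $r$ rational throughout.*

*(i) If $f\in\mathcal D_m$ and $f_1,\dots,f_m\in\mathcal D_n$, then $f(f_1,\dots,f_m)\in\mathcal D_n$. In particular, $\mathcal D_n$ is closed under finite maxima and minima.*

*(ii) Polynomials are of class $\mathcal D$ on bounded sets. The power $t^r$ is of class $\mathcal D$ on compact subsets of $(0,\infty)$, and on bounded subsets of $[0,\infty)$ if $r\ge1$.*

*(iii) For $f\in\mathcal D_m$ and $R>0$, the function $tf(z/t)$ is of class $\mathcal D$ on $\{t>0,\ |z|\le Rt\}$.*

*(iv) A simple real root of a polynomial, regarded locally as a function of the coefficients, is of class $\mathcal D$ on a neighborhood of the given coefficient vector.*

*(v) For $0<r<1$ and $M>0$, the function $z(a/c)^r$ of three real variables is of class $\mathcal D$ on*

$$X=\{(a,z,c):\ 0<a\le z\le c,\ \ z(a/c)^r\le Ma\}.$$

**Proof:** (i) We may assume that $f\in\mathcal C_m$, with Lipschitz constant $L$. Write $f_i=p_i-q_i$ with $p_i,q_i\in\mathcal C_n$. The function

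$$(p,q)\mapsto f(p-q)+L\textstyle\sum_i(p_i+q_i)$$

is socr, Lipschitz and nondecreasing in every argument. Substituting the functions $p_i,q_i$ gives a member of $\mathcal C_n$. Subtract $L\sum_i(p_i+q_i)\in\mathcal C_n$.

(ii) A form of degree $d$ is a linear combination of $d$-th powers of linear forms $\ell$, and $\ell^d=(\ell_+)^d+(-1)^d((-\ell)_+)^d$. Apply Lemma 5 to these terms. For powers, apply it to whichever of $\pm t^r$ is convex, restricted to a compact interval.

(iii) We may assume $f\in\mathcal C_m$. Give $tf(z/t)$ the value $0$ at the origin, and $+\infty$ at all other points outside the stated cone. The result is lower semicontinuous. Its epigraph is obtained by homogenizing a representation of $\{(z,u):|z|\le R,\ f(z)\le u\}$ and adding the ray in the direction of $u$, so it is socr. For $v\in\partial f(z/t)$, the vector $(v,\ f(z/t)-v^Tz/t)$ is a subgradient. These vectors are bounded, so Lemma 5 applies.

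(iv) Translate the coefficient vector $a$ and the unknown $z$ so that the given point is $(0,0)$. Dividing the equation by its $z$-derivative there, we can write it as

$$z=\ell(a)+g(a,z)-h(a,z).$$

Here $\ell$ is linear. As in (ii), $g$ and $h$ are sums of powers of order at least two of positive parts of linear forms. By Lemma 5 we may replace them by $\frac18$-Lipschitz socr functions, without changing them near the origin. Define

$$G(a,p,q)=\Big(g(a,\ell(a)+p-q)+\tfrac{p+q}8,\ \ h(a,\ell(a)+p-q)+\tfrac{p+q}8\Big).$$

Both components are socr, Lipschitz and nondecreasing in $p$ and $q$. Moreover, $G(a,\cdot)$ is a contraction in the maximum norm, with constant at most $\frac12$. Its fixed point $(p(a),q(a))$ is therefore Lipschitz in $a$, and it vanishes at $a=0$.

If $(p,q)\ge G(a,p,q)$, the iterates of $G(a,\cdot)$ decrease from $(p,q)$ to the fixed point. Hence the epigraph of $p(\cdot)$ is

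$$\{(a,t):\ t\ge p\ \text{ and }\ (p,q)\ge G(a,p,q)\ \text{ for some }p,q\},$$

which is socr. The same holds for $q(\cdot)$. The function $\ell(a)+p(a)-q(a)$ solves the equation for small $a$, so it is the required root.

(v) On the cone $0\le a\le z\le c$, put

$$\psi=z-z^{1-r}a^r,\qquad N=z^{1-r}c^r.$$

Then $\psi$ and $-N$ are socr, $0\le\psi\le z\le N$, and

$$z(a/c)^r=\frac{z(z-\psi)}N=\frac{3z^2+\psi^2-(z+\psi)^2}{2N}.\tag{1}$$

For $f\in\{z,\psi,z+\psi\}$, the function $f^2/N$ is socr and continuous on the cone, with value $0$ where $z=0$. Its gradient is $2(f/N)\nabla f-(f/N)^2\nabla N$. For $a>0$ we have

$$f/N\le2(z/c)^r,\qquad|\nabla f|\le3(z/a)^{1-r},\qquad|\nabla N|\le2(c/z)^r.$$

So the gradient has norm at most $12\,z(a/c)^r/a+8$, which is at most $12M+8$ on $X$. Apply Lemma 5 to the three terms of (1). ∎

Now let $K\supseteq\mathbb R$ be real closed. A *$\mathcal D$-function of* $a_1,\dots,a_m\in K$ is an element $f(a_1,\dots,a_m)$ with $f\in\mathcal D_m$. By Lemma 6(i), this operation can be iterated. By Lemma 6(ii), it includes polynomials in bounded elements, rational powers of positive elements $\approx1$, and $r$-th powers of nonnegative bounded elements for rational $r\ge1$.

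**Lemma 7** *Let $\mathbb R\subseteq K_0\subset K_1$ be real closed fields, with $K_1$ algebraic over $K_0(s)$.*

*(i) Suppose that for every $\theta\in K_0$ the element $s-\theta$ is $\approx$ to an element of $K_0$. Then every element of $K_1$ is $\approx$ to an element of $K_0$, and every bounded element of $K_1$ is a $\mathcal D$-function of bounded elements of $K_0(s)$.*

*(ii) Suppose that $s>0$ is not $\approx$ to any element of $K_0$. Then every element of $K_1$ is $\approx$ to a term $cs^e$ with $c\in K_0$ and $e\in\mathbb Q$, and every bounded element of $K_1$ is a $\mathcal D$-function of bounded terms of this form.*

**Proof:** In the situation of (F2), Lemma 6(iv) shows that $\eta$ is a $\mathcal D$-function of the coefficients of $P_0$. Hence every bounded element of the real closure is a $\mathcal D$-function of bounded elements of $E$. It remains to choose $E$.

(i) Take $E=K_0(s)$. A polynomial in $s$ is a product of a constant and factors $s-\theta$ and $(s-\theta)^2+\theta'^2$, with $\theta,\theta'\in K_0$. Each factor is $\approx$ to an element of $K_0$. So $E$ has the same divisible value group as $K_0$.

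(ii) Let $E$ be generated over $K_0$ by all rational powers of $s$. Its elements are quotients of finite sums of terms $cs^e$. Nonzero terms with different exponents are never $\approx$ to each other, so each sum has a dominant term. Thus the value group is divisible.

Given a bounded quotient, divide its numerator and denominator by the dominant term of the denominator. All terms become bounded, and the denominator becomes $\approx1$. The quotient is therefore a $\mathcal D$-function of these terms. ∎

### 4.2. *Monomials at a Generic Point*

A *generic point* is a vector $\xi\in K^n$ whose coordinates are bounded and algebraically independent over $\mathbb R$, where $K$ is real closed and algebraic over $\mathbb R(\xi)$. Fix such a point and put

$$\mathcal A=\{f(\xi):f\in\mathcal D_n\}.$$

The elements of $\mathcal A$ are bounded, and $\mathcal A$ is closed under $\mathcal D$-functions. For positive $\delta\in\mathcal A$ define

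$$\mathcal B(\delta)=\{u\in K:\ u\text{ is bounded and }\delta u\in\mathcal A\}.$$

A *monomial* in positive elements is a finite product of rational powers of them.

The third part of the next lemma is the central step. A bounded monomial may be discontinuous as a function. Nevertheless, multiplying it by the smallest of its variables produces a member of $\mathcal A$.

**Lemma 8** *Let $\delta\in\mathcal A$ be positive.*

*(i) $\mathcal B(\delta)$ is closed under $\mathcal D$-functions. In particular, it is a ring containing $\mathbb R$.*

*(ii) If $\delta'\in\mathcal A$ is positive and $\delta'\lesssim\delta$, then $\mathcal B(\delta)\subseteq\mathcal B(\delta')$.*

*(iii) Every bounded monomial in positive elements $w\in\mathcal A$ with $w\gtrsim\delta$ belongs to $\mathcal B(\delta)$.*

**Proof:** (i) Let $u_1,\dots,u_m\in\mathcal B(\delta)$ and $f\in\mathcal D_m$. By Lemma 6(iii), $\delta f(u_1,\dots,u_m)$ is a $\mathcal D$-function of $\delta u_1,\dots,\delta u_m,\delta$.

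(ii) If $u\in\mathcal B(\delta)$, then $(\delta'/\delta)u\in\mathcal B(\delta)$ by (i). This says that $\delta'u\in\mathcal A$.

(iii) From (i), for positive $a,c\in\mathcal A$ and rational $r$,

$$a\lesssim c\ \text{ and }\ r\ge1\quad\Longrightarrow\quad(a/c)^r\in\mathcal B(c).\tag{2}$$

Add $\delta$ and $1$ to the variables and order them as $\delta=w_1\lesssim w_2\lesssim\dots\lesssim w_p=1$. We prove by downward induction on $j$ that each bounded monomial $\mu$ in $w_j,\dots,w_p$ lies in $\mathcal B(w_j)$. This is trivial for $j=p$.

For $j<p$, put $a=w_j$ and $c=w_{j+1}$. Write $\mu=(a/c)^e\nu$, where $\nu$ is a monomial in $w_{j+1},\dots,w_p$. We must show that $a\mu\in\mathcal A$.

Suppose first that $\nu$ is unbounded. Then $e>0$, and $b=c\nu^{-1/e}\in\mathcal A$ by induction. Since $\mu=(a/b)^e$, we have $a\lesssim b$. So $a\mu=b(a/b)^{1+e}\in\mathcal A$ by (2).

Now suppose that $\nu$ is bounded. By induction $z=c\nu\in\mathcal A$. Also $z\lesssim c$, and

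$$a\mu=z(a/c)^r,\qquad r=1+e.$$

There are four cases.

- **Case 1: $r\ge1$.** Both $z/c$ and $(a/c)^r$ lie in the ring $\mathcal B(c)$, so $a\mu\in\mathcal A$.
- **Case 2: $r\le0$.** Then $|e|\ge1$, and $b=c\nu^{1/|e|}\in\mathcal A$ by induction. Since $\mu=(b/a)^{|e|}$ is bounded, $b\lesssim a$. So $\mu\in\mathcal B(a)$ by (2).
- **Case 3: $0<r<1$ and $z\lesssim a$.** By (2), $b=c(a/c)^{1+r}\in\mathcal A$, and $b\lesssim a$. Hence $\mu=(z/a)(b/a)\in\mathcal B(a)$.
- **Case 4: $0<r<1$ and $a\lesssim z$.** We have $a\lesssim z\lesssim c$ and $z(a/c)^r=a\mu\lesssim a$. After multiplying $a$ and $c$ by suitable positive reals, Lemma 6(v) gives $a\mu\in\mathcal A$. ∎

Let $\mathcal G(\delta)$ be the set of products $u\mu$, where $u\in\mathcal B(\delta)$, $u\approx1$, and $\mu$ is a monomial in positive elements $w\in\mathcal A$ with $w\gtrsim\delta$. Lemma 8 gives the following properties.

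**(G1)** $\mathcal G(\delta)$ is a multiplicative group that contains the rational powers of its positive elements. If $\delta'\lesssim\delta$, then $\mathcal G(\delta)\subseteq\mathcal G(\delta')$.

**(G2)** The bounded elements of $\mathcal G(\delta)$ lie in $\mathcal B(\delta)$.

**(G3)** If $a_1,a_2\in\mathcal G(\delta)$ and $a_1,a_2\lesssim a_1+a_2$, then $a_1+a_2\in\mathcal G(\delta)$.

For (G3), assume $|a_2|\le|a_1|$. Then $1+a_2/a_1$ lies in $\mathcal B(\delta)$ by (G2), and it is $\approx1$.

### 4.3. *Representation at a Generic Point*

In this subsection $n\ge1$, and we make the induction hypothesis

**(H)** *in dimensions below $n$, every Lipschitz semialgebraic function is of class $\mathcal D$ on bounded sets.*

A *gap* of $\xi$ is an element $|\xi_i-\theta(\xi_{-i})|$, where $\theta:\mathbb R^{n-1}\to\mathbb R$ is Lipschitz and semialgebraic. Gaps are positive because $\xi$ is generic. They belong to $\mathcal A$ by (H).

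Gaps are of $2n$ types, according to the index $i$ and the sign of $\xi_i-\theta(\xi_{-i})$. For each type, consider the set of positive elements of $K$ that are $\gtrsim$ some gap of that type. These $2n$ sets are closed upward, so one of them contains the others. Permute the coordinates and change their signs so that this is the type $(n,+)$. Writing $\xi'=\xi_{-n}$, we then have

$$\text{for every gap }\delta\text{ there is a gap }y=\xi_n-\theta(\xi')>0\text{ with }y\lesssim\delta.\tag{3}$$

Let $\mathcal G$ and $\mathcal B$ be the unions of the sets $\mathcal G(\delta)$ and $\mathcal B(\delta)$ over all gaps $\delta$. These unions are nested. Hence Lemma 8(i) and the closure properties in (G1)–(G3) hold for them as well.

**Lemma 9** *Under (H), every nonzero element of $K$ belongs to $\mathcal G$.*

**Proof:** We use induction on $n$. Let $K_0$ be the real closure of $\mathbb R(\xi')$ in $K$. Its nonzero elements belong to $\mathcal G$. For $n=1$ this is clear, since $K_0=\mathbb R$. For $n>1$ it follows by induction, because gaps of $\xi'$ are gaps of $\xi$.

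Let $\zeta\in K_0$. We first find a gap that is $\lesssim\xi_n-\zeta$. If $\zeta$ is unbounded, any gap will do. Otherwise $(\xi',\zeta)$ is a bounded zero of a nonzero real polynomial. By (F1′) it lies on a Lipschitz graph $z_i=\theta_1(z_{-i})$. The Lipschitz function $z_i-\theta_1(z_{-i})$ vanishes at $(\xi',\zeta)$, so its value at $\xi$ is $\lesssim\xi_n-\zeta$.

By (3), there is then a gap $y=\xi_n-\theta(\xi')$ with $y\lesssim\xi_n-\zeta$. In the sum

$$\xi_n-\zeta=y+(\theta(\xi')-\zeta),$$

the first term lies in $\mathcal G$ and the second in $K_0$. Both are $\lesssim\xi_n-\zeta$. By (G3), $\xi_n-\zeta\in\mathcal G$.

Again by (G3), $(\xi_n-\zeta)^2+\zeta'^2\in\mathcal G$ for all $\zeta,\zeta'\in K_0$. Factoring polynomials, we see that all nonzero elements of $K_0(\xi_n)$ lie in $\mathcal G$.

Now either Lemma 7(i) applies with $s=\xi_n$, or Lemma 7(ii) applies with $s=|\xi_n-\zeta|$ for some $\zeta\in K_0$. In both cases, every bounded element of $K$ is a $\mathcal D$-function of bounded elements of $\mathcal G$, and so lies in $\mathcal B$. Also, every nonzero $a\in K$ satisfies $a\approx g$ for some $g\in\mathcal G$. Then $a/g\in\mathcal B$ and $a/g\approx1$, which gives $a\in\mathcal G$. ∎

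**Lemma 10** *Under (H), $\phi(\xi)\in\mathcal A$ for every Lipschitz semialgebraic function $\phi:\mathbb R^n\to\mathbb R$.*

**Proof:** Let $e_n$ be the last unit vector. For $t>0$ put

$$V(t)=\frac{\phi(\xi)-\phi(\xi-te_n)}t.$$

This function is semialgebraic over $K$ and is bounded by the Lipschitz constant of $\phi$. For a gap $y=\xi_n-\theta(\xi')$ we have

$$\phi(\xi)=\phi(\xi',\theta(\xi'))+yV(y).$$

The first term is a Lipschitz semialgebraic function of $n-1$ variables, so it lies in $\mathcal A$ by (H). It suffices to find one such gap with $V(y)\in\mathcal B(y)$.

Suppose that some gap is $\lesssim$ all the others. By (3) we may take it of the required form $y$. Then $\mathcal B=\mathcal B(y)$. By Lemma 9 and (G2), this set contains all bounded elements, including $V(y)$.

Otherwise, for every gap $\delta$ there is a gap $\delta'\ll\delta$. Let $I$ be the set of positive elements of $K$ that are $\gtrsim$ some gap. Adjoin an element $s$ that is smaller than every element of $I$ and larger than every other element of $K$. Let $K_1$ be the real closure of $K(s)$.

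For $a\in I$ we have $s\ll a$. For positive $a\in K\setminus I$, all real multiples of $a$ lie outside $I$, so $a\ll s$. Thus Lemma 7(ii) applies to $K\subset K_1$ and the bounded element $V(s)$. It gives $f\in\mathcal D_m$, nonzero $c_j\in K$, rational $r_j$ and a real $N$ such that

$$V(t)=f(c_1t^{r_1},\dots,c_mt^{r_m}),\qquad|c_jt^{r_j}|\le N\quad(j=1,\dots,m)\tag{4}$$

holds at $t=s$.

Condition (4) is semialgebraic over $K$, and $s\notin K$. Hence (4) holds on an open interval that contains $s$ and has endpoints in $K\cup\{\pm\infty\}$. The left endpoint is below every gap. The right endpoint belongs to $I$ or is infinite, so it exceeds some gap.

By Lemma 9, all $c_j$ lie in $\mathcal G(\delta)$ for one gap $\delta$. Since there is no smallest gap, (3) gives a gap $y=\xi_n-\theta(\xi')\lesssim\delta$ inside the interval. The elements $c_jy^{r_j}$ are bounded and lie in $\mathcal G(y)$, hence in $\mathcal B(y)$. By (4) and Lemma 8(i), $V(y)\in\mathcal B(y)$. ∎

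### 4.4. *From Generic Points to the Whole Domain*

**Theorem 11** *Every Lipschitz semialgebraic function $\phi:\mathbb R^n\to\mathbb R$ is of class $\mathcal D$ on every bounded set.*

**Proof:** We use induction on $n$, the case $n=0$ being trivial. Assume (H), and fix a closed cube $Q\subset\mathbb R^n$.

We claim that there are $f_1,\dots,f_m\in\mathcal D_n$ and a nonzero polynomial $P$ with

$$Q\subseteq\{P=0\}\cup\bigcup_j\{\phi=f_j\}.\tag{5}$$

Suppose not. Consider the conditions $z\in Q$, $P(z)\ne0$ and $\phi(z)\ne f(z)$, where $P$ runs over all nonzero polynomials and $f$ over $\mathcal D_n$. Any finitely many of them have a common real solution. By the compactness theorem of first-order logic, all of them have a common solution $\xi$ in a real closed extension of $\mathbb R$. Passing to the real closure of $\mathbb R(\xi)$, we obtain a generic point with $\phi(\xi)\notin\mathcal A$. This contradicts Lemma 10.

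Apply (F1) to the interiors of the sets $Q\cap\{\phi=f_j\}$. By (5), we obtain finitely many Lipschitz cells $S$, each in its own order of coordinates, whose closures cover $Q$. On the closure of $S$, the function $\phi$ equals some $f_S\in\mathcal D_n$.

Let $S=\{z'\in S',\ \alpha<z_n<\beta\}$, with $\alpha$ and $\beta$ extended to $M$-Lipschitz semialgebraic functions. Put

$$d_S(z)=(1+2M)\operatorname{dist}(z',S')+(\alpha(z')-z_n)_++(z_n-\beta(z'))_+.$$

By (H) and Lemma 6(i), $d_S$ is of class $\mathcal D$ on $Q$. It vanishes on the closure of $S$.

Moreover, $d_S\ge\operatorname{dist}(\cdot,S)$. To see this, move $z'$ to a nearest point $w'$ of the closure of $S'$, and then move $z_n$ into $[\alpha(w'),\beta(w')]$. The total displacement is at most $d_S(z)$.

Let $C$ be a common Lipschitz constant of the functions $\phi-f_S$. Then $f_S+Cd_S\ge\phi$, with equality on the closure of $S$. Consequently

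$$\phi=\min_S\,(f_S+Cd_S)\quad\text{on }Q,$$

and Lemma 6(i) completes the proof. ∎

**Proof of Theorem 3:** Assume $0\in\Lambda$, and let $\gamma$ be the gauge function of $\Lambda$. It is convex, Lipschitz and semialgebraic, and $\Lambda=\{\gamma<1\}$. On $\Lambda$ define

$$\omega(\lambda)=|\lambda|+\frac1{1-\max\{\gamma(\lambda),\frac12\}}.$$

This function is convex and semialgebraic, with $\omega\ge2$ and with compact sublevel sets. It satisfies $|\nabla\omega|\le C\omega^2$ almost everywhere, for some constant $C$.

If the closure $\overline\Lambda$ is socr, then so is $\omega$. Indeed, the second summand is at most $t$ exactly when some $\tau\ge\frac12$ satisfies $\lambda\in\tau\overline\Lambda$, $t\ge0$ and $t(1-\tau)\ge1$.

The supremum of $|\phi|+|\nabla\phi|$ over the differentiability points in $\{\omega\le t\}$ is a finite semialgebraic function of $t$. Hence it is $O(t^M)$ for some positive integer $M$. Put $W=\omega^{M+2}$ and $\psi=\phi/W$. Then $|\psi|+\omega|\nabla\psi|$ is bounded almost everywhere.

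The function $\chi(u,v)=v\,\psi(u/v)$ is locally Lipschitz on the open convex cone $\{v>0,\ u\in v\Lambda\}$. Its gradient is $(\nabla\psi,\ \psi-\lambda^T\nabla\psi)$, evaluated at $\lambda=u/v$, and this is bounded. So $\chi$ is Lipschitz. Extend it to $\mathbb R^{k+1}$. By Theorem 11 it agrees on the unit ball with some $f\in\mathcal D_{k+1}$. Homogeneity gives

$$\psi(\lambda)=t\,f(\lambda/t,\,1/t),\qquad t=1+|\lambda|.$$

By Lemma 6(iii) and (i), $\psi=p-q$ on $\Lambda$ with $p,q\in\mathcal C_k$. Adding a multiple of $1+|\lambda|$ to both, we may assume $p,q\ge0$. Finally,

$$\phi=(p-q)W=\tfrac12\big[(p+W)^2+q^2\big]-\tfrac12\big[(q+W)^2+p^2\big].$$

Both brackets are sums of squares of nonnegative convex semialgebraic functions. They are therefore convex and semialgebraic, and they are socr whenever $\omega$ is. This proves Theorem 3, and with it Theorem 2. ∎

## 5. Simultaneous Perturbation in Semidefinite Optimization

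The cone of positive semidefinite matrices is semialgebraic. Theorem 2 and the construction in Lemma 4 therefore give the following.

**Corollary 12** *Let $\Lambda$ be as in Theorem 2. Every simultaneously perturbed SDO problem with finite optimal value on $\Lambda$ has the same optimal value function on $\Lambda$ as some SOCO problem. The latter can be taken to be a direct sum of two problems, one perturbed only in its RHS and the other only in its objective.*

Finite convex functions are locally Lipschitz, and distance functions are Lipschitz. So Theorem 3 also shows that the Helton–Nie conjecture holds for functions once one subtraction is allowed.

**Corollary 13** *Every convex semialgebraic function $\mathbb R^k\to\mathbb R$ is a difference of two finite socr functions. So is the distance function of every nonempty semialgebraic subset of $\mathbb R^k$, convex or not.*

The subtraction cannot be omitted. By Fawzi (2019), the largest eigenvalue of a symmetric $3\times3$ matrix is not socr. By Scheiderer (2018), some closed convex semialgebraic sets have no semidefinite representation, and then neither do the epigraphs of their distance functions.

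## 6. Illustrative Example

Consider

$$\phi(\lambda)=\frac{\lambda_1^3}{\lambda_1^2+\lambda_2^2},\qquad\phi(0)=0.$$

This function is Lipschitz on $\mathbb R^2$. It is neither convex nor concave, and its second derivatives are unbounded near the origin. Define

$$g(\lambda)=\min\{\,r+2t:\ |\lambda|\le t,\ \ \lambda_1\le u,\ \ u^2\le vt,\ \ v^2\le ur,\ \ u,v,r\ge0\,\}.$$

This is a SOCO problem with $\lambda$ in the RHS. For $t>0$, eliminating $v$ and $r$ leaves the objective $u^3/t^2+2t$. It increases in $u$, and it increases in $t$ when $t\ge u$. Hence

$$g(\lambda)=\frac{((\lambda_1)_+)^3}{|\lambda|^2}+2|\lambda|,\qquad\phi(\lambda)=g(\lambda)-g(-\lambda).$$

Since $g$ is sublinear, $-g(-\lambda)=\min\{\lambda^Tw:w\in\partial g(0)\}$. The set $\partial g(0)$ is socr by conic duality. Adding the two minimization problems gives a simultaneously perturbed SOCO problem with optimal value $\phi$.

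This example needs only parts (i)–(iii) of Lemma 6. Part (v) enters when several scales interact, as in the Lipschitz function $\min\{|\lambda_1|\sqrt{|\lambda_2|},\,|\lambda_2|\}$ near the origin. On the region $0<\lambda_1^2\le\lambda_2\le\lambda_1\le1$, its decomposition is given by (1) with $a=\lambda_2$, $z=\lambda_1$, $c=1$ and $r=\frac12$.

## 7. Conclusions

We characterized the finite optimal value functions of simultaneously perturbed conic problems over semialgebraic cones, on open convex parameter sets with socr closure. They are exactly the locally Lipschitz semialgebraic functions, and each arises from a SOCO problem with zero duality gap. The piecewise quadratic structure of the quadratic case thus has no conic counterpart beyond these two general properties. As a by-product, every locally Lipschitz semialgebraic function on an open convex set is a difference of convex semialgebraic functions.

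Three questions remain. First, the proof uses compactness and gives no bound on the number of cones needed. Second, our theorems do not describe the values on the boundary of the parameter set. Third, it is natural to ask whether the DC property extends to Lipschitz subanalytic functions, with the preparation theorem of Lion and Rolin (1997) in place of Lemma 7.
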